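# LOCALIZATION OF EQUILIBRIUM SINGLE COMMODITY TRADE UNDER PERTURBED TRANSPORTATION COSTS

Claude

*Autonomous unpublished manuscript*

Let $N$ regions trade one commodity over a network of bounded degree, with bounded no-trade prices and with price curves whose slopes are bounded above and away from zero. If every arc cost receives an independent nonnegative perturbation, however small, from a fixed bounded and piecewise continuous density, then the sizes of the trees in the equilibrium forest have exponential tails. The largest tree has $O(\log N)$ members with high probability, and the expected effect of distant shocks on a price decays exponentially with distance. For linear curves, the exact equilibrium can be computed in $O(N\log N)$ expected operations. The constants depend on the stated bounds and on the perturbation, but not otherwise on the network or its data.

*Key words:* Network Flows, Equilibrium Trade, Market Integration, Smoothed Analysis.

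## 1. Introduction

In the spatial equilibrium model of Samuelson [12] and Takayama and Judge [14], regional markets for one commodity are linked by shippers who exploit any price difference that exceeds the cost of transport. Glassey [5] based an algorithm on the fact that the routes in use can be taken to form a forest, whose trees he called coalitions. A small shock to one region moves all prices in its coalition by the same amount, and generically moves no other price. If market integration is understood as the transmission of shocks (see McNew and Fackler [7]), the coalitions are exactly the integrated markets.

How large are they? One might expect a threshold, as in percolation, with a single coalition holding a positive fraction of all regions once transport is cheap enough and the network is well connected. We show that on networks of bounded degree there is no such threshold when the costs are perturbed.

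The network, the curves and the nominal costs may be chosen by an adversary, subject to the bounds in Section 2. Each arc cost is then perturbed independently, as in the smoothed analysis of Spielman and Teng [13]. For every fixed positive size of the perturbation, coalition sizes have exponential tails (Theorem 1), and each price is determined by nearby data up to an exponentially small expected error (Theorem 2). The curves need not be linear. Perturbing supply and demand instead of the costs does not have this effect (Example 1).

The closest results we know restrict the geometry of the network or the form of the costs. Rebeschini and Tatikonda [11] prove exponential decay of sensitivity on expanders, for smooth strongly convex arc costs and flows of unrestricted sign. For maximum weight matching with exponential weights, Lam and Sen [6] prove exponential decay of correlations on locally tree-like graphs, and polynomial decay on graphs of degree three. Our argument covers every network of bounded degree.

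For linear curves, Végh [15] computes an exact equilibrium in $O(m^4\log m)$ operations on any network of $m$ arcs, and the method of Chen et al. [4] reaches high accuracy in almost linear time. For linear minimum cost flow, Brunsch et al. [1] bound the smoothed number of shortest path augmentations by $O(mN)$ at a fixed noise level. In our setting, Theorem 1 implies that a simple algorithm which merges and splits coalitions takes $O(N\log N)$ expected operations in all (Theorem 4).

## 2. Equilibrium conditions

Let $G$ be a directed network with $N$ nodes, arc set $A$, no loops, and at most $\Delta\ge2$ arcs incident with any node. Transshipment is allowed. Paths, trees and distances ignore orientation unless they are called directed. Let $x_e\ge0$ be the flow on arc $e$, and let $y=Bx$ be the vector of net imports, where $B$ is the incidence matrix. The price in region $i$ is

$$p_i=a_i-\psi_i(y_i).\tag{1}$$

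We choose units so that $0\le a_i\le1$. We assume that $\psi_i$ is continuously differentiable, $\psi_i(0)=0$, and $1\le\psi_i'\le\bar b$. The model of [5] has $\psi_i(y)=b_iy$. In general we write

$$b_i=\psi_i'(y_i),\qquad \beta_i=1/b_i,\qquad \beta(T)=\sum_{i\in T}\beta_i .$$

A flow is an equilibrium if, for every arc $e=(i,j)$,

$$s_e:=p_i+c_e-p_j\ge0\quad\text{and}\quad s_ex_e=0.\tag{2}$$

The unit transportation costs are

$$c_e=\bar c_e+\sigma\xi_e,\tag{3}$$

where the nominal costs $\bar c_e\ge0$ are arbitrary. The $\xi_e$ are independent, also on opposite arcs, and have a common bounded, piecewise continuous density $g$ supported in $[0,\infty)$. By rescaling $\xi$ we may suppose that $g\le1$ and $0<\sigma\le1$. Let $g_e$ be the density of $c_e$, and put $\Gamma(t)=\int_t^\infty g$.

These assumptions hold throughout. A *constant* depends only on $\Delta$, $\bar b$, $\sigma$ and $g$.

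The following facts are standard. The forest property is Lemma 1 of [5].

**Lemma 1.** *For every $c\ge0$ there is an equilibrium supported on a forest. The equilibrium vectors $y$ and $p$ are unique, and $0\le p_i\le1$, $|y_i|\le1$.*

**Proof.** Conditions (1) and (2) characterize the minimizers over $x\ge0$ of

$$c\cdot x+\sum_i\int_0^{y_i}(\psi_i(t)-a_i)\,dt.$$

This function is convex in $x$, and strictly convex and coercive in $y$. For fixed $y$ its minimization is a linear program. Hence there is a unique optimal $y$, and a basic optimal flow for that $y$ is supported on a forest.

No flow leaves the set of nodes of highest price. Some node in that set therefore has $y_i\ge0$, and so $p_i\le a_i\le1$. The lower bound is symmetric. Finally $|y_i|\le|a_i-p_i|\le1$. ∎

We now use the solution to parametrize the data. Given a forest $F\subset A$ and a vector $z\in\mathbb R^A$, put $x_e=z_e$, $s_e=0$ for $e\in F$, and $x_e=0$, $s_e=z_e$ for $e\notin F$. Compute $p$ from (1), and define $c=\Phi_F(z)$ by $c_e=p_j-p_i+s_e$. Let $O$ be the open positive orthant of $\mathbb R^A$. Isolated nodes count as trees of $F$.

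**Lemma 2.** *Almost surely $c=\Phi_{\mathcal F}(z)$ for exactly one forest $\mathcal F$ and one $z\in O$. The equilibrium flow is then unique and has support $\mathcal F$. On the event $\mathcal F=F$, the vector $z$ has density*

$$\mu_F(z)=\prod_{e\in A}g_e(c_e)\ \prod_i b_i\prod_{T\text{ a tree of }F}\beta(T).\tag{4}$$

**Proof.** The columns of $B_F$ are independent, so $x_F\mapsto-c_F$ is the gradient of a strongly convex function. Its Hessian is $M_F=B_F^{\mathsf T}\operatorname{diag}(b_i)B_F$. Thus $\Phi_F$ is a $C^1$ diffeomorphism of $\mathbb R^A$ with absolute Jacobian $\det M_F$. Deleting any one row from the incidence matrix of a tree leaves determinant $\pm1$, so the Cauchy–Binet formula gives

$$\det M_F=\prod_i b_i\prod_T\beta(T).\tag{5}$$

By Lemma 1, every $c\ge0$ lies in some $\Phi_F(\bar O)$, and the images of the boundary of $O$ are null sets. If $c\in\Phi_F(O)$, the unique prices make $F$ the set of arcs with $s_e=0$. This determines $F$, and $y$ then determines the flow. Formula (4) is the change of variables formula. ∎

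We call $c$ *nondegenerate* if it lies in some $\Phi_F(O)$. The *coalition* $C(v)$ is the tree of $\mathcal F$ containing $v$. For a tree $S$ we write $|S|$ for its number of nodes and $\|S\|$ for its number of arcs.

The prices are given by one $C^1$ function of $(a,c)$ on each of finitely many closed sets. They are therefore continuous and locally Lipschitz. At a nondegenerate point, differentiation of $\sum_{u\in C(v)}y_u=0$ gives

$$dp_v=\sum_{u\in C(v)}\frac{\beta_u}{\beta(C(v))}\,\bigl(da_u-d(p_u-p_v)\bigr),\tag{6}$$

where $p_u-p_v$ is the signed sum of the costs on the tree path from $v$ to $u$.

## 3. A tree cutting argument

The factor $\prod\beta(T)$ in (4) is a weighted count of the ways to choose a root in each tree, as in the matrix-forest theorem [3]. It rewards cutting a large tree into two large pieces. To use it, we show that somewhere along a long path a flow can be driven to zero at bounded cost in probability. The deformation is spread over many nodes, in the spirit of Mermin and Wagner [8], and is carried out by Metropolis steps [9].

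The construction has parameters $\tau\in(0,1]$, $X\ge1$ and $H\ge1/\tau$, which Lemma 3 will fix in this order. Put

$$\kappa=12\Delta+6,\qquad q=2^{-2\Delta-1}\bar b^{-2},\qquad \delta=\frac{\sigma\tau}{2\bar b},$$

and let $L=3h$ be the least multiple of 3 with

$$L\ge4\kappa\,(2X/\delta+1)^2/q^2.\tag{7}$$

Three kinds of arcs obstruct the deformation.

(D1) An arc is *smooth* if $g(\xi_e)>0$ and
$$g(\xi_e)/2\le g(\xi_e+t)\le\Gamma(\xi_e+t)/\tau\quad\text{for all }|t|\le\tau.$$
Otherwise it is *rough*. A node is rough if it is incident with a rough arc of $G$. Note that a smooth arc has $c_e\ge\sigma\tau$.

(D2) An arc is *heavy* if $x_e>X$ and $c_e\ge\sigma\tau$.

(D3) An arc is *steep* if $g(\xi_e)>H\,\Gamma(\xi_e)$.

Fix a node $v$. The *defect* of a tree $S$ containing $v$ is

$$D(S)=\kappa\,\#\{\text{rough nodes of }S\text{ other than }v\}+\frac{12}{\sigma\tau}\,\#\{\text{heavy arcs of }S\}+L\,\#\{\text{steep arcs of }S\}.$$

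**Lemma 3.** *The constants $\tau$, $X$, $H$ can be chosen so that, for every integer $n\ge1$, the probability that $\mathcal F$ has a subtree $S\ni v$ with $\|S\|\ge n$ and $D(S)>\|S\|/2$ is at most $4^{1-n}$.*

**Proof.** A subtree with $n$ arcs that contains $v$ can be traced by a closed walk of length $2n$ from $v$. Hence $G$ has at most $\Delta^{2n}$ such subtrees. Fix one, $S$. For each of the three terms of $D(S)$, we bound by $(4\Delta^2)^{-n}$ the probability that $S\subset\mathcal F$ and the term exceeds $n/6$. Summation over the terms, the trees and the sizes then proves the lemma.

*Rough nodes.* Almost surely $g$ is continuous and positive at $\xi_e$. Thus the probability $\epsilon_1$ that an arc is rough tends to zero with $\tau$. If the first term exceeds $n/6$, then more than $n/(12\kappa)$ of at most $\Delta n$ specified arcs are rough. This has probability at most $2^{\Delta n}\epsilon_1^{n/(12\kappa)}$, which is small enough for some $\tau$ depending only on $\Delta$ and $g$.

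*Heavy arcs.* Take $X=\Delta^r$ for an integer $r$. No region has net exports or imports above 1, and fewer than $\Delta^r$ nodes lie within distance $r-1$ of a given node. By flow decomposition, for each heavy arc the forest $\mathcal F$ contains a directed path of $r$ arcs ending at its tail, and another starting at its head. Prices are nondecreasing along these paths, and each path has total cost at most 1.

For a heavy arc $(i,j)$, the interval $(p_i,p_j]$ contains one of the at most $1/(\sigma\tau)$ multiples of $\sigma\tau$ in $(0,1]$. If the second term exceeds $n/6$, there is therefore a level $\lambda$ with $p_i<\lambda\le p_j$ for

$$k=\lceil(\sigma\tau)^2n/72\rceil$$

heavy arcs of $S$. Consider the connected components of the union of the $2k$ paths attached to these arcs. Each component has all its prices below $\lambda$, or all at least $\lambda$. The $k$ heavy arcs join components and create no cycle, so there are more than $k$ components.

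Taking one path from each of $k$ components, we obtain $k$ node-disjoint paths. Each has $r$ arcs, an end in $S$, and total cost at most 1. A given path of $r$ arcs costs at most 1 with probability at most $\sigma^{-r}/r!$. Such a family thus exists with probability at most

$$2^{n+1}\bigl((\Delta/\sigma)^r/r!\bigr)^k,$$

which is small enough for a large constant $r$.

*Steep arcs.* Now $L$ is fixed. Since $\Gamma(\xi_e)>0$ almost surely, the probability $\epsilon_2$ that an arc is steep tends to zero as $H\to\infty$. The third term exceeds $n/6$ with probability at most $2^n\epsilon_2^{n/(6L)}$, which is small enough for large $H$. ∎

Define

$$K=\Delta\bar b^2LH,\qquad \eta=\frac1{2\kappa KL},\qquad \omega(S)=\exp\bigl(\eta(\|S\|-D(S))\bigr).\tag{8}$$

A *window* on $S$ is a path $W=(w_0,w_1,\dots,w_L)$ whose only node in $S$ is $w_0$. It is *good* if $D(S\cup W)-D(S)<L$, and *bad* otherwise. Attaching a path of at most $L$ arcs multiplies $\omega$ by at most $e^{\eta L}$. Attaching a bad window does not increase $\omega$.

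**Lemma 4.** *Let $T$ be the tree containing $v$ in a fixed forest $F$. Let $S\ni v$ be a subtree of $T$, and let $W\subset T$ be a window on $S$. Then*

$$\mathbf E[\omega(S);\ \mathcal F=F,\ W\text{ good}]\ \le\ \bar b^2LH\sum_f\frac{|T|}{|T_1|\,|T_2|}\ \mathbf E[\omega(S);\ \mathcal F=F-f].\tag{9}$$

*Here $f$ runs over the arcs of $W$ between $w_1$ and $w_L$, and $T_1\supset S$ and $T_2$ are the components of $T-f$.*

**Proof.** We work in the coordinates $z$ of $F$, on all of $\mathbb R^A$. Put $\rho=\mu_F/\beta(T)$. Let $\tilde\rho$ equal $\rho$ where no arc of $W$ is steep, and zero elsewhere. Let $Z$ be the set of $z\in O$ at which $\rho>0$ and $W$ is good. At a point of $Z$,

- fewer than $L/\kappa\le h/10$ of the nodes $w_1,\dots,w_L$ are rough,
- fewer than $\sigma\tau h/4$ arcs of $W$ are heavy,
- no arc of $W$ is steep, so that $\tilde\rho=\rho$.

*Step 1. Two opposed arcs.* Call the $h+1$ arcs between $w_h$ and $w_{2h+1}$ the middle arcs. We claim that, at any $z\in Z$, some forward middle arc and some backward middle arc both carry flow at most $X$.

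At most $h/10$ middle arcs cost less than $\sigma\tau$, because such arcs are rough. The total cost of the middle arcs is thus at least $0.9\,\sigma\tau h$. The forward and backward totals differ by $|p_{w_h}-p_{w_{2h+1}}|\le1$. In each direction, the arcs costing at least $\sigma\tau$ therefore have total cost at least $0.35\,\sigma\tau h-\frac12$. By (7), this exceeds $\sigma\tau h/4$. Every arc of $F$ costs at most 1, so each direction has more than $\sigma\tau h/4$ such arcs. They cannot all be heavy, and the claim follows.

*Step 2. A random deformation.* Consider the pairs $(w_i,w_{i+2h})$ for $1\le i\le h$. Each is joined by arcs of $G$ to at most $2\Delta$ others. Fix a set $I$ of at least $h/(2\Delta+1)=2L/\kappa$ pairs, no two of which are joined by an arc. At a point of $Z$, at least $L/\kappa$ pairs in $I$ contain no rough node.

Let $d^i\in\{0,\pm1\}^A$ be the vector that sends one unit along $W$ from $w_i$ to $w_{i+2h}$. For each $i\in I$ in turn, choose a sign uniformly at random. Move from the current point $z$ to $z\pm\delta d^i$ with probability

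$$\inf_{0\le t\le\delta}\tilde\rho(z\pm td^i)\big/\tilde\rho(z),\tag{10}$$

and otherwise stay at $z$. The numerator is the same for a move and its reverse, so every step preserves the measure $\tilde\rho\,dz$.

A move along $d^i$ changes net imports and prices only at the two nodes of pair $i$. It changes costs only on arcs incident with those nodes, each by at most $2\bar b\delta=\sigma\tau$. By the product form (4), the ratio (10) depends only on these net imports and costs, and the moves of the other pairs in $I$ leave them unchanged. Given the starting point, the displacements $\varepsilon_i\in\{-1,0,1\}$ are consequently independent.

Suppose pair $i$ has no rough node. During its move, at most $2\Delta$ factors $g_e$ decrease, each by a factor of at most 2, and two factors $b_u$ change, each by a factor of at most $\bar b$. No arc becomes steep, since $H\ge1/\tau$. So $\varepsilon_i$ takes each of the values $\pm1$ with probability at least $q$.

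*Step 3. The deformation often leaves $O$.* Start from $z\in Z$. For a pair with no rough node, an independent copy $\varepsilon_i'$ gives

$$\bigl|\mathbf E\,e^{\sqrt{-1}\,\theta\varepsilon_i}\bigr|^2=\mathbf E\cos\theta(\varepsilon_i-\varepsilon_i')\le1-4q^2\sin^2\theta .$$

By Fourier inversion, $\sum\varepsilon_i$ takes any given value with probability at most

$$\frac1{2\pi}\int_{-\pi}^{\pi}\exp\bigl(-2q^2(L/\kappa)\sin^2\theta\bigr)\,d\theta\ \le\ \frac1{q\sqrt{L/\kappa}} .$$

The flows on the two arcs of Step 1 change by $+\delta\sum\varepsilon_i$ and $-\delta\sum\varepsilon_i$. Both remain positive only if $|\sum\varepsilon_i|<X/\delta$. By (7), the process leaves $O$ with probability at least $\frac12$.

*Step 4. Flux through the faces.* Let $O_f=\{\zeta\in\bar O:\zeta_f=0\}$. Suppose the first move out of $O$ is made by pair $i$ from the point $z'$. Its segment first meets the boundary at a point $\zeta\in O_f$, where $f$ is one of the arcs in (9). We can write $z'=\zeta+td$ with $0<t\le\delta$, where $d=\pm d^i$ has $d_f=1$. The map $(\zeta,t)\mapsto z'$ has Jacobian 1.

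Start the process from the measure $\rho\,dz$ restricted to $Z$. By invariance, its distribution before every step is at most $\tilde\rho\,dz$. By (10), $\tilde\rho(z')$ times the probability of the move through $\zeta$ is at most $\tilde\rho(\zeta)/2$.

The process changes neither flows nor costs on the arcs of $S$, and it changes the roughness of at most $\Delta L$ nodes of $S$. The value of $\omega(S)$ at the starting point is thus at most $e^{\eta\kappa\Delta L}\le2$ times its value at $\zeta$. Summing over $i$ and $f$, integrating over $t$ and $\zeta$, and using Step 3, we obtain

$$\frac12\int_Z\omega(S)\rho\,dz\ \le\ h\delta\sum_f\int_{O_f}\omega(S)\tilde\rho\,d\zeta.\tag{11}$$

*Step 5. Deleting the arc.* The maps $\Phi_F$ and $\Phi_{F-f}$ agree on $O_f$. In the coordinates of $F-f$, increasing $z_f$ raises $c_f$ and changes no flow and no other cost. It leaves $\omega(S)$ unchanged, because $f$ has no end in $S$. Where $\tilde\rho(\zeta)>0$ the arc $f$ is not steep, that is,

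$$g_f(c_f)\le\frac H\sigma\int_0^\infty g_f(c_f+t)\,dt .$$

Comparison with (4) gives

$$\int_{O_f}\omega(S)\tilde\rho\,d\zeta\ \le\ \frac H\sigma\int_O\omega(S)\,\frac{\mu_{F-f}(z)}{\beta(T_1)\beta(T_2)}\,dz.\tag{12}$$

Now (9) follows from (11) and (12), since $2h\delta/\sigma\le L$, $\beta(T)\le|T|$ and $\beta(T_j)\ge|T_j|/\bar b$. ∎

We cannot sum (9) freely over paths, as there are exponentially many. We therefore select the paths by sampling from the coalition. The sampling probabilities will cancel the tree sizes in (9).

Given the costs, draw $u_1,u_2,\dots$ independently and uniformly from the nodes of $C(v)$. Let $S_m$ be the smallest subtree of $C(v)$ containing $v,u_1,\dots,u_m$. Put $\ell=2/\eta$.

**Lemma 5.** *For all integers $m,n\ge1$,*

$$\mathbf P(\|S_m\|\ge n)\le3^{m+1}e^{-n/\ell}.\tag{13}$$

**Proof.** We first show that $\mathbf E\,\omega(S_k)\le3\,\mathbf E\,\omega(S_{k-1})$ for every $k\ge1$.

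The tree $S_k$ consists of $S_{k-1}$ and a branch, possibly empty, leading to $u_k$. If the branch has at least $jL$ arcs, let $S^j$ be the union of $S_{k-1}$ and the first $jL$ of them. Put

$$t_j=\mathbf E[\omega(S^j);\ \text{the branch has at least }jL\text{ arcs}]=t_j^{\rm end}+t_j^{\rm good}+t_j^{\rm bad}.$$

The three terms correspond to the branch having fewer than $L$ further arcs, continuing with a good window, and continuing with a bad window. We claim that

$$t_j^{\rm good}\le K\,t_j^{\rm end}.\tag{14}$$

Fix the values of $u_1,\dots,u_{k-1}$, of $S_{k-1}$, and of $S^j=S$. Let $F\supset S$ be a forest, and let $T$ be its tree containing $v$. For a window $W$, let $U_W$ be the set of values of $u_k$ for which the branch begins with the prescribed $jL$ arcs and continues with $W$. The contribution of $F$ and the fixed values to $t_j^{\rm good}$ is

$$\sum_W\frac{|U_W|}{|T|^k}\ \mathbf E[\omega(S);\ \mathcal F=F,\ W\text{ good}].$$

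Apply (9), and collect the terms that belong to one arc $f$. The sets $U_W$ with $f\in W$ are disjoint subsets of $T_2$. The coefficient of $\mathbf E[\omega(S);\mathcal F=F-f]$ is therefore at most

$$\bar b^2LH\ \frac{|T_2|}{|T|^k}\cdot\frac{|T|}{|T_1||T_2|}\ \le\ \bar b^2LH\,|T_1|^{-k}.$$

Given $\mathcal F=F-f$, the number $|T_1|^{-k}$ is the probability that $u_1,\dots,u_{k-1}$ take the fixed values and that $u_k$ is the end of $f$ in $T_1$. This outcome has the same $S_{k-1}$ and $S^j$, and it is counted in $t_j^{\rm end}$. Each outcome arises from at most $\Delta$ pairs $(F,f)$, because $f$ must be incident with $u_k$. Summing over $F$ and over the fixed values proves (14).

We have $t_{j+1}\le e^{\eta L}t_j^{\rm good}+t_j^{\rm bad}$. Hence, by (14) and (8),

$$t_j-t_{j+1}\ \ge\ \bigl(1-(e^{\eta L}-1)K\bigr)\,t_j^{\rm end}\ \ge\ \tfrac12\,t_j^{\rm end}.$$

It follows that

$$\mathbf E\,\omega(S_k)\le e^{\eta L}\sum_jt_j^{\rm end}\le2e^{\eta L}t_0\le3\,\mathbf E\,\omega(S_{k-1}).$$

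Since $\omega(S_0)=1$, we get $\mathbf E\,\omega(S_m)\le3^m$. If $\|S_m\|\ge n$, then either the event of Lemma 3 occurs or $\omega(S_m)\ge e^{n/\ell}$. By Markov's inequality, the probability in (13) is at most $4^{1-n}+3^me^{-n/\ell}\le3^{m+1}e^{-n/\ell}$. ∎

## 4. The size of coalitions and the range of shocks

We can now prove the main results.

**Theorem 1.** *There is a constant $Q=Q(\Delta,\bar b,\sigma,g)$ such that, for every network and all data satisfying the assumptions of Section 2, every region $v$, and every integer $m\ge1$,*

$$\mathbf P(|C(v)|\ge Qm)\le6e^{-m}.$$

*In particular, for $N\ge2$, with probability at least $1-6/N^2$ every coalition has fewer than $Q\lceil3\ln N\rceil$ members.*

**Proof.** Put $k=\lceil3\ell\rceil$ and $Q=2k\Delta^{2k}$. At most $\Delta^{2km}$ subtrees contain $v$ and have fewer than $km$ arcs, and each has at most $km$ nodes. Given costs for which $|C(v)|\ge Qm$, the probability that $u_1,\dots,u_m$ all lie in one such subtree is at most

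$$\Delta^{2km}(k/Q)^m=2^{-m}\le\tfrac12 .$$

Hence, by Lemma 5,

$$\mathbf P(|C(v)|\ge Qm)\le2\,\mathbf P(\|S_m\|\ge km)\le2\cdot3^{m+1}e^{-3m}\le6e^{-m}.$$

The last statement follows by summing over $v$. ∎

**Theorem 2.** *Under the assumptions of Section 2, the following hold for every region $v$ and every integer $R\ge1$, with the constant $\ell$ of Lemma 5.*

(a) *Let $a'$ range over all vectors in $[0,1]^N$ that agree with $a$ at distances less than $R$ from $v$. Then*

$$\mathbf E\sup_{a'}|p_v(a')-p_v(a)|\le9\bar b\,e^{-R/\ell}.$$

(b) *Let $p_v^R$ be the equilibrium price at $v$ in the subnetwork induced by the regions within distance $R$ of $v$. Then*

$$\mathbf E|p_v-p_v^R|\le9\bar b\,\ell\,e^{-R/\ell}.$$

The shocks in (a) need not be small. They may affect all distant regions at once, and may be chosen after the costs are known.

**Proof.** (a) By (6) and Fubini's theorem, for almost every $c$ the Lipschitz function $a\mapsto p_v$ has nonnegative partial derivatives almost everywhere. It is therefore nondecreasing. Let $a^\theta$ agree with $a$ at distances less than $R$ and equal $\theta$ elsewhere. The supremum is then at most $p_v(a^1)-p_v(a^0)$.

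The weights in (6) are at most $\bar b/|C(v)|$. For each $\theta\in[0,1]$, Lemma 5 applied to the data $a^\theta$ gives

$$\mathbf E\,\frac{d}{d\theta}p_v(a^\theta)\le\bar b\,\mathbf P(\|S_1\|\ge R)\le9\bar b\,e^{-R/\ell}.$$

Now integrate over $\theta$.

(b) Add $\theta\in[0,1]$ to the nominal cost of every arc outside the subnetwork. At $\theta=1$ these arcs almost surely cost more than 1 and are unused, so the price at $v$ is $p_v^R$. The first $R$ arcs of any path from $v$ lie in the subnetwork. By (6) and (13),

$$\mathbf E\Bigl|\frac{dp_v}{d\theta}\Bigr|\le\bar b\sum_{n>R}\mathbf P(\|S_1\|\ge n)\le9\bar b\,\ell\,e^{-R/\ell}.$$

Integration over $\theta$ completes the proof. ∎

*Notes on the constants*

The constants improve when equilibrium flows are known never to exceed some $X_0\ge1$. For example, if every arc runs from a supply market with no incoming arcs to a demand market with no outgoing arcs, Lemma 1 gives $X_0=1$. We may then take $X=X_0$, and there are no heavy arcs.

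Suppose also that $g/\Gamma$ is bounded, as it is for exponential and lognormal perturbations. Then $H$ can be taken independent of $\sigma$, and (7) and (8) give

$$\ell=O\bigl((X_0/\sigma)^4\bigr),$$

with an implied factor depending only on $\Delta$, $\bar b$ and $g$.

Our value of $Q$ is exponential in $\ell$. The average size of a coalition, however, has a small explicit bound. Its proof averages over individual costs, much as Wegner [16] averages over a random potential.

**Theorem 3.** *Under the assumptions of Section 2, suppose that equilibrium flows never exceed $X_0$, and let $\Lambda=\Delta X_0/\sigma$. Then*

$$\frac1N\sum_v\mathbf E|C(v)|\le\bar b^2(1+3\Lambda+\Lambda^2).$$

**Proof.** For a set $P$ of $k$ arcs, let $J_P$ be the principal minor of $M_{\mathcal F}^{-1}$ indexed by $P$ if $P\subset\mathcal F$, and zero otherwise. Fix the costs outside $P$. On the nondegenerate set where $P\subset\mathcal F$, the map $c_P\mapsto x_P$ has absolute Jacobian $J_P$.

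This map is injective. Given $x_P$, the other flows form an equilibrium of $G-P$ with translated curves. Its prices are unique by strict convexity, and they determine $c_P$ through (2). The image of the map lies in $[0,X_0]^k$, and $c_P$ has density at most $\sigma^{-k}$. Hence

$$\mathbf E J_P\le(X_0/\sigma)^k.\tag{15}$$

Suppose $P$ lies in one coalition $T$. By Jacobi's identity and (5), $J_P=\det M_{\mathcal F-P}/\det M_{\mathcal F}$ is the product of the $\beta$-weights of the components of $T-P$, divided by $\beta(T)$.

For a node $u\in T$, let $m_1,m_2,m_3$ be the first three elementary symmetric functions of the weights of the components of $T-u$. Let $J_1(u)$ and $J_2(u)$ be the sums of $J_P$ over single arcs and over unordered pairs of arcs at $u$. Then

$$J_1(u)=\frac{\beta_um_1+2m_2}{\beta(T)},\qquad J_2(u)=\frac{\beta_um_2+3m_3}{\beta(T)}.$$

For each ordered triple of nodes of $T$, exactly one node lies on all three connecting paths. Classifying the triples by this node gives

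$$\beta(T)^3=\sum_{u\in T}\bigl(\beta_u^3+3\beta_u^2m_1+6\beta_um_2+6m_3\bigr).$$

Since $\beta_u\le1$, it follows that $\beta(T)^2\le\sum_{u\in T}\bigl(1+3J_1(u)+2J_2(u)\bigr)$. By (15), $\mathbf EJ_1(u)\le\Lambda$ and $2\,\mathbf EJ_2(u)\le\Lambda^2$. Finally, $\sum_v|C(v)|=\sum_T|T|^2\le\bar b^2\sum_T\beta(T)^2$. ∎

**Example 1** (*Perturbing supply and demand is not enough*). Take a family of $\Delta$-regular bipartite expanders, so that every set $U$ of at most $N/2$ nodes has at least $\gamma|U|$ boundary arcs, for a fixed $\gamma>0$. Direct all arcs from left to right. Let $\psi_i(y)=y$ and $c_e=\frac14$, and let $a_i=\frac18$ on the left and $a_i=\frac78$ on the right. The prices are $\frac38$ and $\frac58$, with flow $1/(4\Delta)$ on every arc.

Add to $a$ a vector $\alpha$ with mean $\bar\alpha$ and $|\alpha_i|\le\epsilon<\gamma/(8\Delta)$. By the max-flow min-cut theorem, the additional net imports $\alpha_i-\bar\alpha$ can be supplied by changing each flow by at most $2\epsilon/\gamma<1/(4\Delta)$. The result is an equilibrium in which every price has risen by $\bar\alpha$. Thus $\partial p_v/\partial a_u=1/N$ at all distances.

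If $\alpha$ has a density, then almost surely no proper nonempty set of regions has zero net imports. All $N$ regions then form one coalition.

**Example 2** (*The order $\log N$ is attained*). Let $g$ be uniform on $[0,1]$ and let $\psi_i(y)=y$. Take a path of $k$ arcs of alternating orientation. Choose $a$ so that flow $\frac18$ on every arc gives price $\frac14$ at the exporters and $\frac34$ at the importers, and put $\bar c_e=(1-\sigma)/2$.

Changing each flow by less than $\sigma/8$ keeps it positive and keeps every price difference in the support of $c_e$. By (4), the whole path is one coalition with probability at least $\sigma^{-k}(\sigma/4)^k=4^{-k}$. Take $\lfloor N/(k+1)\rfloor$ disjoint copies, with $k=\lfloor\frac12\log_4N\rfloor$. With probability tending to 1, some coalition has $k+1$ members.

## 5. A merging and splitting algorithm

In this section $\psi_i(y)=b_iy$. We replace $a$ by $ta$ and follow the equilibrium from $t=0$, where there is no trade, to $t=1$. Parametric methods of this kind are well known; see Pang and Lee [10] and, for unbalanced transport, Chapel et al. [2]. The elementary operations are the merging and splitting of coalitions used in [5]. Our contribution is the bound on the work.

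For a forest $F$, let $z^F(t)=\Phi_F^{-1}(c)$, computed with the data $ta$. This is an affine function of $t$.

**Algorithm A**

*Step 0.* Set $t=0$ and $F=\emptyset$.

*Step 1.* Find the next value of $t$ at which a coordinate $z_e^F(t)$ falls to zero. If there is none below 1, stop. The equilibrium is given by $z^F(1)$.

*Step 2.* If $e\notin F$, add it to $F$, merging two coalitions. If $e\in F$, delete it, splitting a coalition. Update $z^F$ and go to Step 1.

*Notes on computational details*

Within a coalition, price differences are fixed by the arc costs, and the price level is fixed by $\sum y_i=0$. Flows are obtained by summing net imports over subtrees. Step 2 changes $z^F$ only on arcs incident with the coalitions involved. We keep the zero times of the decreasing coordinates in a heap. A pivot that involves $Y$ regions then takes $O(\Delta Y\log(\Delta N))$ arithmetic operations and comparisons.

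**Theorem 4.** *For linear curves satisfying the assumptions of Section 2, Algorithm A almost surely finds the exact equilibrium. Its expected number of pivots is at most $|A|/\sigma$. Its expected number of operations is $O(N\log N)$, with a constant depending on $\Delta$, $\bar b$, $\sigma$ and $g$.*

**Proof.** For each $F$, the function $z^F(t)$ has a nonrandom slope and an intercept with a density. Almost surely, therefore, no coordinate vanishes identically and no two coordinates vanish together. The slack of an arc with both ends in one coalition does not depend on $t$, so Step 2 never creates a cycle.

If $e$ joins the trees $T_1$ and $T_2$ of $F$, then (compare equation (13) of [5])

$$z_e^{F+e}(t)=-\frac{\beta(T_1)\beta(T_2)}{\beta(T_1)+\beta(T_2)}\ z_e^F(t).$$

The other coordinates of $z^F$ and $z^{F+e}$ agree when this one vanishes. Thus all coordinates are positive just after each pivot. Each forest is feasible on a single interval of $t$, so the algorithm terminates, and it does so at an equilibrium.

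Fix $e=(i,j)$. In the equilibrium of $G-e$ with data $ta$, put

$$\pi(t)=p_j-p_i,\qquad Y(t)=|C(i)|+|C(j)|.$$

Both functions are independent of $c_e$. By (6), $\pi$ is piecewise linear with $|\pi'|\le1$. At a pivot on $e$ we have $x_e=s_e=0$. The current solution is then a nondegenerate equilibrium of $G-e$, so $\pi(t)=c_e$ and the pivot involves $Y(t)$ regions.

Integrating over $c_e$ on each linear piece of $\pi$, we obtain

$$\mathbf E\sum_{\text{pivots on }e}Y(t)\ \le\ \mathbf E\int_0^1Y(t)\,g_e(\pi(t))\,|\pi'(t)|\,dt\ \le\ \frac1\sigma\int_0^1\mathbf E\,Y(t)\,dt .$$

With 1 in place of $Y$, the same computation bounds the expected number of pivots on $e$ by $1/\sigma$. Theorem 1, applied to $G-e$, gives $\mathbf E\,Y(t)\le10Q$. Summation over the at most $\Delta N/2$ arcs completes the proof. ∎

The orders of growth in Theorem 1 are best possible by Example 2, but the constant $Q$ is probably far from best. We have not determined whether, when flows are bounded, it can be taken polynomial in $1/\sigma$, as the average size in Theorem 3 is.
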